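# The Optimal Delay Distribution of Wireless Federated Learning in the High-Accuracy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay analyses of wireless federated learning (FL) usually fix an algorithm and compute how long it waits for fading links. We determine the best delay distribution among all interactive protocols. There are $K\ge2$ users with smooth, strongly convex losses on $\mathbb R^m$ whose Hessians are Lipschitz, and the uplinks are orthogonal bit pipes of varying rate. The target error $\epsilon$ tends to zero while $m$, $K$ and the loss class stay fixed. Let $N=\frac m2\ln\frac1\epsilon$. For quadratic losses and an ideal downlink, optimal training on every rate sequence ends when an explicit recursion reaches $N$, up to an error in nats of the order of $\ln N$ plus the largest slot rate. For the whole loss class, i.i.d. light-tailed rates, and a downlink faster on average than one uplink, we obtain the limit law of the optimal delay on the $\sqrt N$ scale. This law contains a straggler penalty that no protocol can remove. If $K$ is then taken large, the penalty equals that of $(m+5)/4$ synchronous rounds. With an ideal downlink, the optimal timeout exponent equals that of a single upload of $N$ nats. The converse rests on an entropy inequality that prices, in nats of Hessian information, any lead that one user takes over another.

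**Index Terms**—Wireless federated learning, delay distribution, stragglers, communication complexity, extreme value theory, large deviation theory.

## I. Introduction

In wireless FL, a base station (BS) learns a model from data that remain with its users. All information about those data must cross fading uplinks, so the training time is random. A system with a deadline needs the distribution of this time, and its designer needs to know how much better that distribution could be.

One line of work analyzes the delay of a given algorithm. Li et al. [1] express the overall delay as a sum, over iterations, of the slowest user's transmission time. They study this sum by saddle point approximation, extreme value theory (EVT) and large deviation theory (LDT). The number of iterations enters through an upper bound or an empirical histogram. Recent analyses treat antenna placement [2], power control [3] and asynchronous queues [4], again for specified algorithms. Lower bounds on time are known in gradient-oracle models [5], [6], up to constant or logarithmic factors. Those models do not allow arbitrary messages.

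A second line of work allows arbitrary messages and counts bits. Tsitsiklis and Luo [7] proved that two parties need $\Omega(m\log\frac1\epsilon)$ bits, and Alistarh and Korhonen [8] extended this to many users. Upper bounds come from adaptive gradient quantization [9], [10] and from quantized or learned Hessians [11], [12]. Related bounds hold for linear systems and regression [13], [14]. These results do not account for when each link is able to carry its bits. For general interactive computation over noisy star networks, a slowdown that grows with the number of users is unavoidable [15], but the hard instances there are not optimization problems.

We are not aware of a result that gives the optimal delay distribution, or that decides whether waiting for stragglers is inherent in FL. A total bit count cannot decide this. A user with a good channel could try to work ahead, send hashes of its data, or describe its whole loss. We account for all such strategies in the limit $\epsilon\to0$, with $m$, $K$ and the loss class fixed. The contributions are as follows.

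- We prove a converse for every protocol and every sequence of rates. It is expressed by an explicit recursion with discount factor $(m+1)/(m+3)$ (Theorem 1).
- For quadratic losses and an ideal downlink, we give a causal protocol that matches the converse on every sequence. The gap in nats is of the order of $\ln N$ plus the largest slot rate (Theorem 2).
- For smooth, strongly convex losses with Lipschitz Hessians, i.i.d. light-tailed rates and a sufficiently fast downlink, we determine the limit law of the optimal delay (Theorem 3) and its behavior for many users (Theorem 4).
- For the same losses and rates and an ideal downlink, we determine the optimal timeout exponent (Theorem 5).

Section II describes the model and Section III states the results. Section IV gives examples and limitations, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Federated Learning Model

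Fix $K\ge2$, $m\ge1$, $0<\gamma<\alpha$ and $\rho>0$. Let $\mathcal F$ be the class of functions $f:\mathbb R^m\to\mathbb R$ with

$$
\gamma I\preceq\nabla^2f\preceq\alpha I,\qquad \|\nabla^2f(w)-\nabla^2f(w')\|\le\rho\|w-w'\|,\qquad\|\nabla f(0)\|\le1 .
$$

User $k$ holds $L_k\in\mathcal F$. The global loss $L=\frac1K\sum_kL_k$ has minimizer $w^\star$, and $\|w^\star\|\le1/\gamma$. An estimate $\hat w$ at the BS *meets the target* if $L(\hat w)-L(w^\star)\le\epsilon$. We write

$$
N=\frac m2\ln\frac1\epsilon,\qquad a=\frac{m+1}2,\qquad\beta=\frac a{1+a}=\frac{m+1}{m+3}.
$$

Throughout, $N$ is sufficiently large. The letter $C$ denotes constants that depend only on $m,K,\alpha,\gamma,\rho$ and, when the rates are i.i.d., on their distributions.

### B. Transmission and Computation Model

As in [1], time is slotted, the uplinks are orthogonal, and computation time is neglected. Uplink $k$ carries $r_k(t)\ge0$ nats in slot $t$. For block fading with bandwidth $B$ and slot length $T_0$, this is $r_k(t)=BT_0\ln(1+\mathrm{SNR}_k(t))$. Put $R_k(t)=\sum_{s\le t}r_k(s)$. By the end of slot $t$, user $k$ has delivered $\lfloor R_k(t)/\ln2\rfloor$ bits.

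In a *protocol*, each bit may be any function of the sender's loss, what the sender has received, the channel state, and shared randomness.

The downlink is a broadcast pipe on a separate band. It carries $r_{\rm dl}(t)$ nats in slot $t$ and runs concurrently with the uplinks. Whatever is received in a slot can be used from the next slot on. The downlink is *ideal* if everything that the BS knows at the end of a slot is available to the users in the next slot.

### C. Optimal Delay Distribution

Let $\hat w(t)$ be the estimate at the BS after slot $t$. The optimal timeout probability is

$$
P_\epsilon(t)=\inf_{\text{protocols}}\ \sup_{L_1,\dots,L_K\in\mathcal F}\ \Pr\{L(\hat w(t))-L(w^\star)>\epsilon\}.
$$

The probability is over the channel and the shared randomness. Thus $1-P_\epsilon$ is the best delay distribution function, optimized separately at each deadline.

## III. Optimal Delay of Wireless FL Systems

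### A. The Progress Recursion

Define $\Phi(0)=0$ and

$$
\boxed{\ \Phi(t)=\min_{1\le k\le K}\ \min_{0\le s<t}\big\{R_k(t)-\beta R_k(s)+\beta\,\Phi(s)\big\}.\ }\tag{1}
$$

We will show that $\Phi(t)$ is the number of nats of $w^\star$ that can be known after slot $t$.

The idea behind (1) is as follows. The BS needs each user's gradient at $w^\star$, but $w^\star$ is known only as well as the slowest user permits. To be $\Delta$ nats ahead, a user must describe its gradient on the whole region of uncertainty. This takes $\Delta/m$ nats for each of the $m(m+1)/2$ Hessian entries, or $a\Delta$ nats in all. Hence a fraction $\beta$ of any surplus $R_k(s)-\Phi(s)$ is permanently lost.

For bounded functions $x=(x_1,\dots,x_K)$ on $\{0,\dots,T\}$ or $[0,T]$, let

$$
(\mathcal T_x\phi)(t)=\inf_{k,\ 0\le s\le t}\{x_k(t)-\beta x_k(s)+\beta\phi(s)\}.
$$

**Lemma 1.** *The map $\mathcal T_x$ has a unique bounded fixed point $\Phi[x]$, with the following properties.*

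*(a) If $\phi$ is bounded and $\phi\le\mathcal T_x\phi+e$ for a constant $e$, then $\phi\le\Phi[x]+e/(1-\beta)$. If $\phi\ge\mathcal T_x\phi-e$, then $\phi\ge\Phi[x]-e/(1-\beta)$.*

*(b) The map $x\mapsto\Phi[x]$ is positively homogeneous and Lipschitz in the supremum norm. Adding the same function to every $x_k$ adds that function to $\Phi[x]$.*

*(c) With the infimum over $t=t_0\ge t_1\ge\dots\ge0$,*

$$
\Phi[x](t)=\inf\sum_{i\ge0}\beta^i\min_k\{x_k(t_i)-\beta x_k(t_{i+1})\}.
$$

*(d) $\Phi[R]$ is the function $\Phi$ in (1). It is nondecreasing, and $(1-\beta)\min_kR_k\le\Phi\le\min_kR_k$.*

*Proof:* See Appendix A.

For $K=2$, this fixed-point equation is a relative of the one that defines doubly perturbed Brownian motion [16].

### B. A Converse for Every Rate Sequence

The hard instances are the quadratics $L_k(w)=\frac12w^{\mathsf T}A_kw+b_k^{\mathsf T}w$. Fix a box $\mathcal Y$, with nonempty interior, of pairs $(A,b)$ such that $A$ is symmetric, $\gamma I\preceq A\preceq\alpha I$ and $\|b\|\le1$. Write $Y_k=(A_k,b_k)$, $Y_{-k}=(Y_j)_{j\ne k}$ and

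$$
X=w^\star=-\Big(\sum_jA_j\Big)^{-1}\sum_jb_j .
$$

The next lemma shows that no encoding obtains a lead for less than $a$ nats per nat. Here $h$ denotes differential entropy.

**Lemma 2.** *Let $(Y_1,\dots,Y_K)$ have a bounded density on $\mathcal Y^K$, and let $M$ be a finite-valued random variable. Put $Y=Y_k$ and $Z=Y_{-k}$, and suppose that $I(Y;Z\mid M)\le\iota$. Then*

$$
h(A_k\mid X,Z,M)\le a\big[h(X\mid Z,M)-h(X\mid Y,M)\big]+C\big(1+\iota+\ln(2+|h(X\mid Y,M)|)\big).
$$

*The constant $C$ does not depend on the density or on $M$.*

*Proof:* See Appendix B.

Sampling several points on a random affine subspace is an idea from estimates for $k$-plane and Radon-like transforms [17], [18]. Here the subspaces are graphs of symmetric matrices, and the main work is to extract the exact coefficient $a$ from that symmetry.

**Theorem 1.** *Fix any rate sequence, and draw $Y_1,\dots,Y_K$ independently and uniformly from $\mathcal Y$. If a protocol meets the target after slot $t$ with probability at least $p>0$, then*

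$$
\Phi(t)\ge N-C\Big(\ln N+\ln\frac1p\Big).
$$

*This holds even if all parties know the whole rate sequence in advance and see every uplink bit immediately.*

*Proof:* See Appendix C.

### C. A Matching Protocol

The protocol is a Newton method with zooming quantizers, in the spirit of [19], [9], [11]. As in [12], it learns the Hessian at the optimum. Its distinctive feature is the rule that decides when to send Hessian information.

Let $Q+2$ be the power of two in $[N,2N)$. Put $\delta_n=Q^{-n}$ and $z=m\ln(Q+2)$. Each user has a gradient level $n$, a Hessian level $\ell$, an affine approximation $\hat g_k$ of $\nabla L_k$, and a symmetric matrix $\hat A_k$. The BS keeps copies of these and broadcasts reference points $y_i$.

To *refine* an estimate to level $n+1$, take the interval of length $(Q+2)\delta_{n+1}$ centered at the estimate and divide it into $Q+2$ equal cells. The user sends the index of the cell that contains the true value. The midpoint of that cell is the new estimate.

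**Algorithm 1.** Whenever user $k$ is ready for a new packet, it acts as follows, where $y_i$ is its latest reference point.

1. If $n+3\le\ell+i$, it sends a *gradient packet* of $z$ nats. The packet refines each coordinate of $\hat g_k(y_i)$ toward $\nabla L_k(y_i)$ to level $n+1$, giving a vector $g$. Set $\hat g_k(w)=g+\hat A_k(w-y_i)$ and increase $n$ by one.
2. Otherwise, if $\ell+3\le i$ or the losses are known to be quadratic, it sends a *Hessian packet* of $az$ nats. The packet refines each entry of $\hat A_k$ toward $\nabla^2L_k(y_i)$ to level $\ell+1$. Increase $\ell$ by one.
3. Otherwise it idles until the next slot.

After each slot, the BS considers every level $i$ that all gradient levels have newly reached. It solves $\sum_k\hat g_k(w)=0$, rounds the solution to $\delta_i\mathbb Z^m$, and queues the result $y_i$ for broadcast. Its estimate is the latest $y_i$.

*Initialization.* The levels start at $n=i=n_0$ and $\ell=\ell_0$. Each user first sends $\nabla L_k(y_{n_0})$ and $\nabla^2L_k(y_{n_0})$, with entrywise errors at most $\delta_{n_0}/2$ and $\delta_{\ell_0}/2$ respectively. These define $\hat g_k$ and $\hat A_k$.

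- In the *quadratic version*, $n_0=0$, $\ell_0=3$ and $y_0=0$. The first packet has $O(z)$ nats, and nobody waits for it.
- In the *general version*, $n_0=\lceil\ln N\rceil$ and $\ell_0=n_0-2$. A synchronous warm-up, described in Appendix D, finds $y_{n_0}$ and delivers the first packets. It uses $O(\ln^2N)$ rounds of $O(\ln^2N)$ nats each.

In the next lemma, slots and the sums $R_k$ are counted from the end of the warm-up, if there is one. Let $n_k(t)$ be the gradient level that user $k$ has completed after slot $t$. Let $i(t)$ be the reference level that the users hold during slot $t$. Define

$$
p(t)=z\big(\min_kn_k(t)-n_0\big),\qquad p^\circ(t)=z\big(i(t)-n_0\big),\qquad\Lambda(t)=\max_{1\le s\le t}\big(p(s)-p^\circ(s)\big).
$$

**Lemma 3.** *Run the general version on losses in $\mathcal F$, or the quadratic version on quadratic losses in $\mathcal F$.*

*(a) Each new reference point can be broadcast in $z+C$ nats. The target is met once $p(t)\ge N+C$.*

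*(b) If no user idles in slots $1,\dots,t$, then $p(t)\ge\Phi(t)-C(\Lambda(t)+z)$.*

**Theorem 2.** *Let the downlink be ideal. For every rate sequence and all quadratic losses in $\mathcal F$, the quadratic version of Algorithm 1 meets the target after slot $t$ whenever*

$$
\Phi(t)\ge N+C\Big(\ln N+\max_{k,\ s\le t}r_k(s)\Big).
$$

*Proof of Lemma 3 and Theorem 2:* See Appendix D.

Theorems 1 and 2 make no statistical assumption. They therefore apply to correlated, nonstationary and unequal channels.

### D. Overall Delay Distribution

We now return to the whole class $\mathcal F$ and make the following assumption.

**Assumption 1.** The $r_k(t)$ are i.i.d. copies of a variable $r$ with mean $\mu$, variance $\sigma^2>0$, and $\mathbb Ee^{\theta r}<\infty$ for some $\theta>0$.

The Rayleigh model of [1] satisfies Assumption 1. For independent standard Brownian motions $W_1,\dots,W_K$, define

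$$
\Xi_{m,K}=\sup_{1=t_0\ge t_1\ge\dots\ge0}\ \sum_{i\ge0}\beta^i\max_k\{W_k(t_i)-\beta W_k(t_{i+1})\}.\tag{2}
$$

**Theorem 3.** *Let Assumption 1 hold. Let the downlink be ideal, or let its rates be i.i.d., independent of the uplinks, with mean greater than $\mu$. Then, for every real $y$,*

$$
\lim_{\epsilon\to0}P_\epsilon\Big(\Big\lfloor\frac N\mu+y\,\frac{\sigma\sqrt N}{\mu^{3/2}}\Big\rfloor\Big)=\Pr\{\Xi_{m,K}>y\}.
$$

*The general version of Algorithm 1 attains this limit for all $y$ simultaneously.*

*Proof:* See Appendix E.

If each user could upload $N$ nats without interaction, the limit variable would be $\max_kW_k(1)$. The next theorem shows that the true penalty is larger, and by how much.

**Theorem 4.** *For all $m\ge1$ and $K\ge2$,*

$$
\mathbb E\,\Xi_{m,K}\ge\sqrt{\frac{m+5}4}\ \mathbb E\max_kW_k(1).
$$

*For fixed $m$, the ratio $\Xi_{m,K}/\sqrt{2\ln K}$ converges in probability to $\sqrt{(m+5)/4}$ as $K\to\infty$.*

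*Proof:* See Appendix F.

Interaction does not, however, change the far tail.

**Theorem 5.** *Let Assumption 1 hold and let the downlink be ideal. If $\operatorname{ess\,inf}r<1/x<\mu$, then*

$$
\lim_{\epsilon\to0}-\frac1N\ln P_\epsilon(\lfloor xN\rfloor)=\sup_{\theta\ge0}\big\{-\theta-x\ln\mathbb Ee^{-\theta r}\big\}.
$$

*The general version of Algorithm 1 attains this exponent.*

*Proof:* See Appendix G.

## IV. Examples and Discussion

### A. Examples

*The timing of the rates matters.* If all users have the same rate sequence, then $\Phi=R_1$. Now let $K=2$. Suppose that user 1 sends $R$ nats while user 2 is blocked, and that user 2 then sends $R$ nats while user 1 is blocked. Taking $s$ in (1) to be the switching time, and using Lemma 1(d), gives $\Phi=2R/(m+3)$ at the end. The same total capacities thus yield only a fraction $2/(m+3)$ of the precision.

*The effective number of rounds.* Suppose that the $N$ nats are sent in $n$ equal synchronous rounds with no overhead, for a fixed $n$. On the scale of Theorem 3, the delay converges to $n^{-1/2}$ times a sum of $n$ independent copies of $\max_kW_k(1)$. This limit has mean $\sqrt n\,\mathbb E\max_kW_k(1)$. Theorem 4 therefore says that, for many users, optimal training pays the straggler penalty of $(m+5)/4$ rounds.

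This number depends on neither $\epsilon$ nor the condition number $\alpha/\gamma$. In comparison, the iteration bound used in [1] is proportional to $\ln(1/\epsilon)$. With a fixed payload and random upload times, that many synchronous rounds accumulate $\Theta(N)$ slots of waiting, whereas the optimal penalty is $\Theta(\sqrt N)$.

### B. Limitations

The remainder terms grow with $m$, $K$ and the parameters of $\mathcal F$. The results describe high-accuracy convex training, and they are not informative when $m$ is large compared with $\ln(1/\epsilon)$.

Relative to [1], the achievability results use Lipschitz Hessians, exact local Hessians, and a downlink that runs concurrently with the uplinks. Matching bounds on every rate sequence are proved only for quadratic losses and an ideal downlink. We do not determine the optimal delay when the downlink is the bottleneck.

## V. Conclusions

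We characterized the optimal delay of high-accuracy wireless FL over all interactive protocols. A user can run ahead of the others, but each nat of lead costs $(m+1)/2$ nats of Hessian information. This exchange rate gives the recursion (1). Under i.i.d. fading and a fast downlink it also gives the limit law (2), which contains an unavoidable straggler penalty. Open directions include downlink-limited systems and dimensions that grow with the accuracy.

## Appendix A: Proof of Lemma 1

For bounded $\phi$ and $\psi$ we have $\mathcal T_x\phi-\mathcal T_x\psi\le\beta\sup(\phi-\psi)$. Hence $\mathcal T_x$ is a contraction. Taking one of the two functions to be $\Phi[x]$ gives (a).

Changing $x$ by at most $e$ changes $\mathcal T_x\phi$ by at most $(1+\beta)e$, so (a) gives the Lipschitz property. The other claims in (b) follow by substitution and uniqueness. Part (c) follows by writing out $\mathcal T_x^n0$ and letting $n\to\infty$.

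For (d), the choice $s=0$ in (1) gives $\Phi(t)\le R_k(t)$. The additional term $s=t$ in $\mathcal T_R\Phi$ is therefore at least $\Phi(t)$, so $\Phi$ is the fixed point. Since each $R_k$ is nondecreasing, $\Phi(t+1)\ge(\mathcal T_R\Phi)(t)=\Phi(t)$. In particular $\Phi\ge0$, and (1) then gives $\Phi\ge(1-\beta)\min_kR_k$. ∎

## Appendix B: Proof of Lemma 2

We first relate determinants to entropy.

**Lemma 4.** *Let $(\nu,\nu')$ be a random pair of distributions on a fixed ball of $\mathbb R^m$. Suppose that $\mathbb Eh(\nu)\ge H$ and $\mathbb Eh(\nu')\ge H$ for a real number $H$. Given the pair, let $\Gamma_d$ have independent columns, $d$ from $\nu$ and $m-d$ from $\nu'$. Then*

$$
D_d:=\mathbb E\ln|\det\Gamma_d|\ge H-C\ln(2+|H|),\qquad0\le d\le m .
$$

*Proof:* Let $U$ be uniform on the ball and let $\xi\sim\nu$. For any unit vector $v$, the variational formula for relative entropy gives

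$$
\tfrac12\,\mathbb E_\nu\ln\frac1{|\langle v,\xi\rangle|}\le D(\nu\|U)+\ln\mathbb E_U|\langle v,\xi\rangle|^{-1/2}\le C-h(\nu).\tag{3}
$$

The same holds for $\nu'$. The absolute determinant is the product of the distances of the columns from the spans of the preceding columns. These distances are bounded above, so (3) gives $\mathbb E\big|\ln|\det\Gamma_d|\big|\le C(1+|H|)$.

Draw a further $\xi\sim\nu$ and put $\kappa=\Gamma_d^{-1}\xi$. A linear change of variables and subadditivity of entropy give $H\le D_d+\sum_ih(\kappa_i)$. For a scalar variable,

$$
h(\kappa_i)\le\ln2+h(\ln|\kappa_i|)+\mathbb E\ln|\kappa_i|\le\mathbb E\ln|\kappa_i|+C+\ln\mathbb E\big|\ln|\kappa_i|\big|.
$$

The second step uses the maximum-entropy property of the Laplace distribution.

By Cramer's rule, $\kappa_i$ is a ratio of two determinants. We have $\mathbb E\ln|\kappa_i|=0$ for the $d$ columns drawn from $\nu$, and $\mathbb E\ln|\kappa_i|=D_{d+1}-D_d$ for the others. Therefore

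$$
H\le D_d+(m-d)(D_{d+1}-D_d)+C\ln(2+|H|),
$$

where the middle term is absent for $d=m$. This proves the claim for $d=m$, and by symmetry for $d=0$. For $d<m$ the inequality reads

$$
(m-d)D_{d+1}\ge H+(m-d-1)D_d-C\ln(2+|H|),
$$

so induction on $d$ completes the proof. ∎

**Setup.** Write $Y=(A,b)$. For a value of $Z$, let $A'$ and $b'$ be the sums of its matrices and of its vectors. Then $(A+A')X=-b-b'$, and the eigenvalues of $A+A'$ lie in $[K\gamma,K\alpha]$. The three entropies in Lemma 2 are finite, because the density is bounded and has bounded support, and $M$ takes finitely many values.

Given $(Y,M)$, draw independent copies $Z_0,Z_1,\dots$ of $Z$. Let $X_i$ be the minimizer determined by $(Y,Z_i)$. Put

$$
e_i=X_i-X_0,\qquad S_d=(M,Z_0,X_0,\dots,Z_d,X_d),\qquad E_d=\operatorname{span}(e_1,\dots,e_d).
$$

Let $V_d=\mathbb E\ln\operatorname{vol}_d(e_1,\dots,e_d)$ be the mean log-volume of the parallelepiped, with $V_0=0$. By (3), $V_d$ is finite for $d\le m$. In particular, $\dim E_d=d$ almost surely.

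The pair $(Z_i,X_i)$ determines $g_i=AX_i+b$, because $g_i$ is minus the sum of the other users' gradients at $X_i$. Hence $S_d$ determines $Ae_i=g_i-g_0$ for $i\le d$. Since $A$ is symmetric, the only remaining unknown in $Y$ is the compression $A^{(d)}$ of $A$ to $E_d^\perp$. Define

$$
H_d=h(A^{(d)}\mid S_d),
$$

with respect to Lebesgue measure on the symmetric forms on $E_d^\perp$. Up to a normalizing constant, $H_0=h(A\mid X,Z,M)$. Also $H_m=0$.

Let $Z'$ be a fresh copy of $Z$, with sums $(A',b')$ and minimizer $X'$. Then

$$
(A+A')(X'-X_0)=\omega,\qquad\omega:=-(A'X_0+b'+g_0),
$$

and $\omega$ is determined by $(S_0,Z')$. By symmetry of $A+A'$,

$$
\langle n_i,X'-X_0\rangle=\langle e_i,\omega\rangle,\qquad n_i:=(A+A')e_i,\quad1\le i\le d.\tag{4}
$$

The normals $n_i$ are determined by $(S_d,Z')$. Thus $X'$ lies in a known affine subspace $F_d$ of dimension $m-d$. Let $c_d=h(X'\mid S_d,Z')$, with respect to Lebesgue measure on $F_d$, and put $c_m=0$.

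**Step 1: Revealing the Hessian.** Let $d<m$ and take $Z'=Z_{d+1}$. Since $Z'$ is independent of $S_d$ given $(Y,M)$, we have $I(Y;Z'\mid S_d)\le I(Y;Z'\mid M)\le\iota$. Therefore

$$
H_d\le h(A^{(d)}\mid S_d,Z')+\iota .
$$

Fix $(S_d,Z')$ and consider the map $A^{(d)}\mapsto X'\in F_d$. Let $e^\perp$ be the component of $e_{d+1}$ orthogonal to $E_d$. The differential of the map sends a symmetric form $\dot A$ on $E_d^\perp$ to

$$
-(A+A')^{-1}\dot A\,e^\perp .
$$

The linear map $\dot A\mapsto\dot Ae^\perp$ is onto $E_d^\perp$. In the Frobenius norm, its $m-d$ nonzero singular values lie between $\|e^\perp\|/\sqrt2$ and $\|e^\perp\|$. The coarea factor of $A^{(d)}\mapsto X'$ is therefore $\|e^\perp\|^{m-d}$, up to a constant factor in either direction.

Each fiber of the map lies in an affine space that is isometrically parametrized by $A^{(d+1)}$. Moreover, $\mathbb E\ln\|e^\perp\|=V_{d+1}-V_d$. The coarea formula and the chain rule give

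$$
H_d\le c_d+H_{d+1}-(m-d)(V_{d+1}-V_d)+\iota+C.
$$

The same computation shows inductively that these conditional laws have densities. All the entropies are bounded above, and $H_0$ is finite, so they are all finite. Summing over $d$ yields

$$
H_0\le\sum_{d=0}^m(c_d-V_d)+m\iota+C.\tag{5}
$$

**Step 2: Pairing complementary dimensions.** We claim that, for $d+d'=m$,

$$
(c_d-V_d)+(c_{d'}-V_{d'})\le h(X\mid Z,M)-h(X\mid Y,M)+C\ln(2+|h(X\mid Y,M)|).\tag{6}
$$

Put $\mathcal B=(S_0,Z')$ and $P=(Z_i,X_i)_{1\le i\le d}$. Let $X^\eta=X'+\eta\zeta$, where $\eta>0$ and $\zeta$ is an independent standard Gaussian vector. Split $X^\eta$ into its components along and orthogonal to $F_d$. These are conditionally independent given $(\mathcal B,P)$, and adding noise cannot lower the entropy of the first. Hence

$$
h(X^\eta\mid\mathcal B,P)\ge c_d+d\ln\eta.\tag{7}
$$

Now construct a coupling. Keep $(\mathcal B,X^\eta,Y,P)$ as it is. Given $(\mathcal B,X^\eta)$, independently draw $(\tilde Y,\tilde P)$ from the conditional law of the corresponding pair with $d'$ points. Inequality (7) also holds for $\tilde P$, with $d'$ in place of $d$. Since $P$ and $\tilde P$ are conditionally independent given $(\mathcal B,X^\eta)$,

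$$
I(X^\eta;P,\tilde P\mid\mathcal B)\le I(X^\eta;P\mid\mathcal B)+I(X^\eta;\tilde P\mid\mathcal B).
$$

Together with (7), this gives

$$
c_d+c_{d'}+m\ln\eta\le h(X^\eta\mid\mathcal B)+h(X^\eta\mid\mathcal B,P,\tilde P).\tag{8}
$$

Let $n_1,\dots,n_d$ and $\tilde n_1,\dots,\tilde n_{d'}$ be the normals (4) for $P$ and $\tilde P$. Given $(\mathcal B,X^\eta,Y,\tilde Y)$, these vectors are independent and bounded, and those within each group have a common law. Each is an invertible affine image, with bounded distortion, of a minimizer drawn given $(Y,M)$ or $(\tilde Y,M)$. Both laws therefore have mean entropy $h(X\mid Y,M)+O(1)$. Lemma 4 gives

$$
D:=\mathbb E\ln|\det(n_1,\dots,n_d,\tilde n_1,\dots,\tilde n_{d'})|\ge h(X\mid Y,M)-C\ln(2+|h(X\mid Y,M)|),\tag{9}
$$

uniformly in $\eta$.

Choose an orthonormal basis for the span of each group of normals, and stack the two bases as the rows of an $m\times m$ matrix $O$. Then $|\det O|$ is the absolute determinant in (9) divided by the volumes of the two groups. Hence

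$$
\mathbb E\ln|\det O|\ge D-V_d-V_{d'}-C.
$$

By (4), $OX^\eta$ differs from a function of $(\mathcal B,P,\tilde P)$ by a vector with second moment $m\eta^2$. The Gaussian maximum-entropy bound gives

$$
h(X^\eta\mid\mathcal B,P,\tilde P)\le m\ln\eta-D+V_d+V_{d'}+C.\tag{10}
$$

Finally, $h(X^\eta\mid\mathcal B)\le h(X^\eta\mid Z',M)$. The upper limit of the right side as $\eta\to0$ is at most $h(X\mid Z,M)$. This follows from lower semicontinuity of relative entropy with respect to a Gaussian and convergence of second moments. Substituting (9) and (10) into (8) and letting $\eta\to0$ proves (6).

Sum (6) over $d=0,\dots,m$, divide by two, and insert the result in (5). The bracket in Lemma 2 receives the coefficient $(m+1)/2=a$. ∎

## Appendix C: Proof of Theorem 1

Fix the shared randomness so that the success probability is still at least $p$. From now on, all information quantities are computed conditionally on success. This is the change-of-measure method for strong converses [20]. With $\iota=\ln(1/p)$, the conditional density of the inputs is at most $e^\iota$ times the uniform density. Hence

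$$
I(Y_k;Y_{-k})\le\iota,\qquad h(Y_k\mid Y_{-k})\ge-\iota-C.
$$

Let $M_s$ consist of all uplink bits through slot $s$. Each bit is a function of the earlier bits and one user's input. Conditioning on such a bit cannot increase the mutual information between $Y_k$ and $Y_{-k}$. Thus $I(Y_k;Y_{-k}\mid M_s)\le\iota$ for every $s$.

Define

$$
u_k(s)=-h(X\mid Y_{-k},M_s),\quad J_k(s)=-h(A_k\mid X,Y_{-k},M_s),\quad v_k(s)=-h(X\mid Y_k,M_s),
$$

and let $u=\min_ku_k$. These functions are nondecreasing and bounded below by $-C$. For $j\ne k$, the input $Y_k$ is part of $Y_{-j}$, so $v_k\le u_j$.

Given $Y_{-k}$, the transcript is determined by the bits of user $k$. Consequently, for $s\le t'$,

$$
u_k(t')-u_k(s)=I(X;M_{t'}\mid Y_{-k},M_s)\le R_k(t')-R_k(s)+\ln2.\tag{11}
$$

For the same reason, $h(Y_k\mid Y_{-k},M_s)\ge-R_k(s)-\iota-C$. Given $A_k$ and $Y_{-k}$, the map $b_k\mapsto X$ is affine with bounded distortion. The chain rule therefore gives

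$$
u_k(s)+J_k(s)\le R_k(s)+\iota+C.\tag{12}
$$

Lemma 2 states that

$$
J_k(s)\ge a\big(u_k(s)-v_k(s)\big)-C\big(1+\iota+\ln(2+|v_k(s)|)\big).\tag{13}
$$

Put $e=C(1+\iota+\ln(2+|u(t)|))$. We claim that, for all $k$ and all $s\le t$,

$$
u_k(s)\le(1-\beta)R_k(s)+\beta u(s)+e.\tag{14}
$$

If $u(s)=u_j(s)$ for some $j\ne k$, then $-C\le v_k(s)\le u(s)\le u(t)$. Combining (12) and (13) and dividing by $1+a$ gives (14). If $u(s)=u_k(s)$, then (14) follows from (12) and $J_k\ge-C$.

Adding (11) and (14) shows that $u\le\mathcal T_Ru+e+\ln2$ on $\{0,\dots,t\}$. By Lemma 1(a),

$$
u(t)\le\Phi(t)+C\big(1+\iota+\ln(2+|u(t)|)\big).
$$

On success, $\|X-\hat w(t)\|\le\sqrt{2\epsilon/\gamma}$, and $\hat w(t)$ is a function of $M_t$. Hence $u(t)\ge-h(X\mid M_t)\ge N-C$. Since $x-C\ln(2+x)$ is increasing for large $x$, the theorem follows. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

**Accuracy.** Let $C_0=\sqrt m(1+2/\gamma)$, and let $\mathbb B_i$ be the ball of radius $C_0\delta_i$ around $w^\star$. Let $|\cdot|_\infty$ denote the largest absolute entry. We show by induction that $y_i\in\mathbb B_i$ and that, for a user with levels $(n,\ell,i)$ and every $w\in\mathbb B_i$,

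$$
|\hat g_k(w)-\nabla L_k(w)|_\infty\le\tfrac{Q+2}2\,\delta_{n+1},\qquad|\hat A_k-\nabla^2L_k(w)|_\infty\le\tfrac{Q+2}2\,\delta_{\ell+1}.\tag{15}
$$

These bounds guarantee that the true value lies in each interval to be refined. The balls are nested, so receiving a new reference point preserves (15).

After a gradient packet, the error at $y_i$ is at most $\delta_{n+1}/2$. On $\mathbb B_i$, the slope contributes a further error of at most

$$
2\sqrt m\,C_0\,\delta_\ell\delta_i\le2\sqrt m\,C_0\,\delta_{n+3}\le\delta_{n+2},
$$

because $Q$ is large. The sum of the two errors is at most $\frac{Q+2}2\delta_{n+2}$, as required.

After a Hessian packet, the error at $y_i$ is at most $\delta_{\ell+1}/2$. The Hessian varies on $\mathbb B_i$ by at most $2\rho C_0\delta_i\le\delta_{\ell+2}$, and it does not vary at all for a quadratic. So (15) is again preserved. The same two estimates establish (15) after the first packet.

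Suppose that all gradient levels are at least $i$. Then $\|\frac1K\sum_k\hat g_k(w^\star)\|\le\sqrt m\,\delta_i$. The slope of each $\hat g_k$ is at least $\frac\gamma2I$, since $m\delta_\ell\le\gamma/2$. The zero of $\sum_k\hat g_k$ is thus within $2\sqrt m\,\delta_i/\gamma$ of $w^\star$, and rounding leaves $y_i\in\mathbb B_i$. This completes the induction.

Given $y_{i-1}$, there are at most $(4C_0Q+1)^m$ possible values of $y_i$, so $z+C$ nats describe it. The point $y_i$ meets the target if $mi\ln Q\ge N+C$. Since $z\le(1+C/N)\,m\ln Q$, it suffices that $p(t)\ge N+C$, with a larger constant. This proves Lemma 3(a).

**Warm-up.** Run gradient descent from $0$ with step $1/\alpha$. Round all gradients and iterates to a grid of mesh $c\,\delta_{n_0}$, for a small constant $c$. Each step multiplies the distance to $w^\star$ by at most $1-\gamma/\alpha$ and adds at most $Cc\,\delta_{n_0}$. After $O(n_0\ln Q)=O(\ln^2N)$ steps, the iterate lies in $\mathbb B_{n_0}$, and we take it as $y_{n_0}$. Every message, including the first packets, has $O(\ln^2N)$ nats.

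**Progress.** Fix $k$ and $t'\le t$. In the absence of idling, the $R_k(t')$ nats are spent on gradient packets and Hessian packets, apart from $O(z)$ nats. If no Hessian packet has begun, then

$$
z(n_k(t')-n_0)\ge R_k(t')-Cz\ge(\mathcal T_Rp)(t')-Cz.
$$

Otherwise, let the last Hessian packet begin in slot $s\le t'$, at levels $(n,\ell)$. The earlier Hessian packets used $G=az(\ell-\ell_0)$ nats. Since no gradient packet was allowed, $\ell\le n+2-i(s)$. As $\ell_0\ge3$, this gives

$$
G\le a\big[z(n-n_0)-p^\circ(s)\big]\le a\big[R_k(s)+\ln2-G-p^\circ(s)\big].
$$

Hence $G\le\beta(R_k(s)-p(s))+\Lambda(t)+\ln2$, and therefore

$$
z(n_k(t')-n_0)\ge R_k(t')-\beta R_k(s)+\beta p(s)-\Lambda(t)-Cz.
$$

In both cases $p\ge\mathcal T_Rp-\Lambda(t)-Cz$ on $\{0,\dots,t\}$. Lemma 1(a) now proves Lemma 3(b).

**Theorem 2.** The quadratic version never idles. With an ideal downlink, $p^\circ(s)=p(s-1)$, so $\Lambda(t)\le\max_{k,s\le t}r_k(s)+z+\ln2$. Since $z=O(\ln N)$, Lemma 3 gives the result. ∎

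## Appendix E: Proof of Theorem 3

**The limit of the recursion.** Apply Lemma 1(b) on $[0,1]$ to the step functions

$$
\tau\mapsto\frac{R_k(\lfloor t\tau\rfloor)-\mu\lfloor t\tau\rfloor}{\sigma\sqrt t}.
$$

Donsker's theorem, Lemma 1(c) and the symmetry of Brownian motion give

$$
\frac{\Phi(t)-\mu t}{\sigma\sqrt t}\ \Rightarrow\ \Phi[W](1)\ \overset d=\ -\Xi_{m,K}.\tag{16}
$$

Let $\bar W$ be the average of the $W_k$. Then $\Phi[W]=\bar W+\Phi[W-\bar W]$, and the two terms are independent. So $\Xi_{m,K}$ has a continuous distribution function. At the deadline $t$ of the theorem, it follows that

$$
\Pr\{\Phi(t+o(\sqrt N))\ge N+o(\sqrt N)\}\to\Pr\{\Xi_{m,K}\le y\}\tag{17}
$$

for any deterministic $o(\sqrt N)$ terms.

**Converse.** Draw the losses as in Theorem 1, condition on the rates, and take $p=1/N$. The average success probability of any protocol is then at most $\Pr\{\Phi(t)\ge N-C\ln N\}+1/N$. Now apply (17).

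**Achievability.** The warm-up ends at a stopping time of mean $O(\ln^4N)$, after which the rates are fresh. We restart the slot count there and consider slots up to $2N/\mu$. By Assumption 1, all uplink rates in these slots are at most $C\ln N$ with probability tending to one.

We first bound $\Lambda$. For an ideal downlink, the bound in Appendix D gives $\Lambda=O(\ln N)$. For a fading downlink, consider the busy period of the broadcast queue that contains slot $s$, and suppose that it began at the end of slot $s'$. The work that arrives during this period is at most

$$
(1+C/z)\max_k\sum_{\tau=s'}^sr_k(\tau)+Cz .
$$

The service is at least $\sum_{\tau=s'+1}^sr_{\rm dl}(\tau)-\ln2$.

Choose a fixed $\eta>0$ with $(1+\eta)\mu<\mathbb Er_{\rm dl}$. For small $\theta>0$ we have $\mathbb E\exp(\theta[(1+\eta)r-r_{\rm dl}])\le1$, and $C/z\le\eta$ for large $N$. Apply Chernoff's bound and a union bound over $k$ and the $O(N^2)$ windows. With probability tending to one, the backlog stays below $C\ln N$. Hence $\Lambda=O(\ln N)$ in this case too.

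We next exclude idling. Suppose that it first occurs in slot $s$, for user $k$ at levels $(n,\ell)$. Then $\ell\ge i(s)-2$ and $n\ge\ell+i(s)-2$. Consequently

$$
R_k(s)+\ln2\ge z(n-n_0)\ge2p^\circ(s)+z(n_0-4).
$$

Lemma 3(b), applied through slot $s-1$, gives $p^\circ(s)\ge\Phi(s-1)-C\ln N$. Since $zn_0$ is of order $\ln^2N$, we obtain

$$
R_k(s)-2\Phi(s-1)\ge C^{-1}\ln^2N .
$$

On the other hand, Lemma 1(b) and the strong law of large numbers give $\Phi(s)/s\to\mu$ almost surely. Thus $\sup_{k,s}[R_k(s)-2\Phi(s-1)]$ is almost surely finite, and its law does not depend on $N$. The probability of idling therefore tends to zero.

By Lemma 3, the protocol meets the target by the deadline $t$ with probability at least

$$
\Pr\{\Phi(t-\lceil\ln^5N\rceil)\ge N+C\ln N\}-o(1),
$$

uniformly over the losses. Equation (17) completes the proof. ∎

## Appendix F: Proof of Theorem 4

Put $q=\beta(2-\beta)<1$. For $s\le t$, the variable $W_k(t)-\beta W_k(s)$ has variance $t-qs$. Define

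$$
c^2=\sum_{i\ge0}\Big(\frac{\beta^2}q\Big)^i=\frac{2-\beta}{2-2\beta}=\frac{m+5}4 .
$$

For every admissible sequence $(t_i)$ in (2), the Cauchy–Schwarz inequality gives

$$
\sum_i\beta^i\sqrt{t_i-qt_{i+1}}\le c\,\Big(\sum_iq^i(t_i-qt_{i+1})\Big)^{1/2}=c.\tag{18}
$$

Equality holds for $t_i=(2-\beta)^{-2i}$.

Insert this particular sequence in (2). The $i$th maximum is distributed as $\sqrt{t_i-qt_{i+1}}\,\max_kW_k(1)$, which proves the bound on the mean. Moreover, $\max_kW_k(1)/\sqrt{2\ln K}\to1$ in $L^1$. The series for this sequence, divided by $\sqrt{2\ln K}$, therefore converges to $c$ in $L^1$. This gives the asymptotic lower bound.

For the upper bound, fix $\eta>0$ and let

$$
G_k=\sup_{0\le s\le t\le1}\frac{W_k(t)-\beta W_k(s)}{\sqrt{t-qs+\eta}}\ \ge0 .
$$

This is the supremum of a continuous centered Gaussian process with variance at most one. The Borell–TIS inequality [21] states that $\mathbb EG_k<\infty$ and $\Pr\{G_k>\mathbb EG_k+x\}\le e^{-x^2/2}$ for $x>0$. By a union bound, $\max_kG_k\le(1+\eta)\sqrt{2\ln K}$ with probability tending to one. By (18),

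$$
\Xi_{m,K}\le\Big(c+\frac{\sqrt\eta}{1-\beta}\Big)\max_kG_k .
$$

Letting $\eta\to0$ completes the proof. ∎

## Appendix G: Proof of Theorem 5

**Converse.** Theorem 1 with $p=1/2$, together with $\Phi\le R_1$, gives

$$
P_\epsilon(t)\ge\tfrac12\Pr\{R_1(t)<N-C\ln N\}.
$$

Take $t=\lfloor xN\rfloor$. By Cramér's theorem [22], the right side has the stated exponent. Here we use continuity of the rate function at $1/x$, which lies in the interior of its domain.

**Achievability.** Suppose that the users hold $y_i$ at the start of a slot. Their gradient levels are at least $i$, and all gradient packets up to level $i+\ell_0-2$ are allowed. A user first finishes its current packet, which takes at most $az$ nats, and then gives priority to these gradient packets. So once every uplink has carried a further $z(\ell_0-2+a)+\ln2$ nats, the reference level has increased by at least $\ell_0-2$.

The completion time, including the warm-up, is therefore bounded by the total duration of $n=o(N)$ consecutive stages. Stage $j$ lasts until every uplink has carried a prescribed amount $w_j$. Since $\ell_0\to\infty$, we have $\sum_jw_j=N(1+o(1))$. The stage durations $\tau_j$ are independent.

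Fix $\theta>0$ and let $\psi=-\ln\mathbb Ee^{-\theta r}>0$. Chernoff's bound gives $\Pr\{\tau_j>t\}\le Ke^{\theta w_j-\psi t}$. For $0<\psi'<\psi$, summing over $t$ gives $\mathbb Ee^{\psi'\tau_j}\le C'e^{\theta w_j}$, where $C'$ depends only on $K$, $\psi$ and $\psi'$. Hence

$$
\Pr\Big\{\sum_j\tau_j>\lfloor xN\rfloor\Big\}\le\exp\big((\theta-x\psi')N+o(N)\big).
$$

Let $\psi'\uparrow\psi$ and optimize over $\theta$. ∎
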